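# The Price of Inventory Privacy in Social Recommender Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a seller that learns which of its items to recommend to users referred by another agent, the host, and that wants to keep its inventory secret. The host may learn the purchase probability of the best item in each context, and nothing else. We determine the minimax regret under this requirement, up to logarithmic factors, as a function of the horizon $T$, the number of items and the permitted leakage. If the host sees each sale, as it does under a sales commission, linear regret is unavoidable once the context has two dimensions. For Lipschitz purchase probabilities in one dimension, the optimal regret is of order $T^{7/9}$, against $T^{2/3}$ without privacy. If individual sales are hidden from the host, sublinear regret is possible in every dimension, but the exponent is always worse than without privacy. The lower bounds hold even when a trusted party runs the whole system.

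## I. Introduction

Referrals let sellers reach each other's customers, but a business partner is also a potential competitor. Tekin, Zhang and van der Schaar [1] proposed a cooperative contextual bandit model in which sellers exchange referrals for commissions without disclosing their inventories. A regulator encrypts each recommendation, so the referring agent never sees the item. They conclude that agents can keep their privacy and still perform nearly optimally. They prove regret bounds, but give no formal definition of privacy.

Encryption hides the item and leaves its consequences visible. A host that earns close to the best possible commissions will learn the curve $q^*(x)$, the purchase probability of the seller's best item in context $x$. A seller that knew its purchase probabilities would always show the best item, and would reveal nothing more. A seller that must learn behaves in a way that depends on its other items too. We call a protocol *$\delta$-private* if any two inventories with the same curve $q^*$ give the host views within total variation distance $\delta$.

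We find the cost of this requirement in two settings. With *open accounts*, as in [1], the host sees which referrals end in a sale. With *sealed accounts* it does not. Let there be at most $K$ items, with $\alpha$-Hölder purchase probabilities on $[0,1]^d$, and put

$$
s=\frac{d}{2\alpha},\qquad \varepsilon=\Big(\frac KT\Big)^{\frac1{2(1+s)}},\qquad A=T\Big(\frac{\varepsilon}{\delta}\Big)^{\frac1{1+s}},\qquad B=\frac{T^{(1+s)/2}}{\delta^{s}}. \tag{1}
$$

Our main result is that, for $2\le K\le\sqrt T$ and all $\delta$ below a constant, the minimax regrets are

$$
\mathcal R_{\rm sealed}=\tilde\Theta\big(\min\{T,A\}\big),\qquad 
\mathcal R_{\rm open}=\tilde\Theta\big(\min\{T,A+B\}\big). \tag{2}
$$

The two terms have different causes. The term $A$ arises because a maximum cannot be estimated without bias. The bias has size about $\varepsilon$ and depends on the inferior items, so it must be covered by noise. The term $B$ arises because sales carry details of the purchase probabilities that are too fine for the seller to learn and cancel.

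Section II reviews earlier work and Section III gives the model. Section IV proves the upper bounds in (2), and Section V proves the lower bounds. Section VI treats a seller that has no users of its own. Section VII concludes.

## II. Related Work

Learning through agents whose actions are hidden is studied in [1], [2], and later in hierarchical [3] and multi-stage [4] bandits. These works use privacy to motivate a restriction on feedback. They do not bound what the remaining feedback reveals. Without privacy, the optimal exponent for Hölder contextual bandits is known [5], [6]. Table I compares the rates.

| Setting | Exponent of $T$ | $d=1,\ \alpha=1$ | $d=2,\ \alpha=1$ |
|---|---|---|---|
| Upper bound of [1] | $1-\frac1{3+2s}$ | 3/4 | 4/5 |
| Optimal without privacy | $1-\frac1{2(1+s)}$ | 2/3 | 3/4 |
| Private, sealed (this work) | $1-\frac1{2(1+s)^2}$ | 7/9 | 7/8 |
| Private, open (this work) | larger of the row above and $\min\{1,\frac{1+s}2\}$ | 7/9 | 1 |

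*Table I. Regret exponents for fixed $K$ and fixed small $\delta$.*

Differentially private bandits protect the data of one user [7], [8]. Secure and deceptive bandits conceal the best arm, or the learner's aim, from an observer of the actions [9], [10]. Our observer sees no actions of the seller, and the secret is the problem instance apart from its optimal value.

The closest definition is the *functional privacy* of Feigenbaum et al. [11], which asks that an approximation reveal no more than the exact answer; see also [12]. We apply their idea to inputs that can only be sampled.

We also borrow several tools. The algorithms use elimination on a partition [6], noise added to a function [13], and Huber's estimator [14]. The lower bounds use moment matching [15], [16], composed at two levels as in approximate degree theory [17]. They also use a correlation argument related to fingerprinting and score attacks [18], [19]. What we need from these tools is proved below.

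## III. Problem Formulation

We take the model of [1] with two agents, one recommendation per user, unit prices and unit commissions. We specialize to uniform contexts and purchase probabilities bounded away from 0 and 1. We also allow the seller to show nothing.

### A. Notation

Fix $d\ge1$, $\alpha\in(0,1]$, $L>0$ and $\kappa\in(0,1/8]$. Constants $c,C$ depend only on these. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of $\log T$. Throughout, $2\le K\le\sqrt T$, $0<\delta\le1$, and $T$ exceeds a constant. A quantity is *negligible* if it is $O(T^{-p})$ for every $p$. Total variation distance is written TV.

### B. Definition of items and users

An item is a function $q_f:[0,1]^d\to[\kappa,1-\kappa]$ with $|q_f(x)-q_f(x')|\le L\|x-x'\|^\alpha$. An inventory is a list of between 1 and $K$ items, and $q^*=\max_f q_f$. The seller knows the labels of its items. Nobody knows the functions.

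In each slot $t\le T$, one user arrives at the seller and then one arrives at the host. All contexts are independent and uniform on $[0,1]^d$. The host's user has context $x_t$ and is either kept ($D_t=-1$) or referred ($D_t=1$). A kept user yields $v(x_t)$, where $v:[0,1]^d\to[0,1]$ is known and measurable.

The seller shows one item or a blank to its own user, and does the same for a referred user. A user with context $x$ who is shown $f$ buys it with probability $q_f(x)$, independently of the past. Let $Y_t=1$ if the host's user buys from the seller, and $Y_t=0$ otherwise.

### C. Definition of privacy

A *protocol* is any randomized rule that makes these decisions, and sends messages to the host, using everything either agent has observed so far. This includes a trusted regulator that runs the system.

With sealed accounts, the host's *view* $V$ consists of the messages and $(x_t,D_t)_{t\le T}$. With open accounts it also contains $(Y_t)_{t\le T}$. A protocol is *$\delta$-private* if the laws of $V$ under any two inventories with the same $q^*$ are within TV distance $\delta$.

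### D. Objective and the regret

The host's regret is

$$
R_{\rm h}=E\sum_{t\le T}\Big[\max\{v(x_t),q^*(x_t)\}-v(x_t)1\{D_t=-1\}-Y_t\Big].
$$

The seller's regret $R_{\rm s}$ is its expected loss of sales to its own users, relative to $q^*$. For each kind of account, define

$$
\mathcal R=\sup_v\ \inf_{\delta\text{-private protocols}}\ \sup_{\text{inventories}}\ (R_{\rm h}+R_{\rm s}).
$$

Our lower bounds hold for $R_{\rm h}$ alone.

## IV. Private Learning by Quoting and Calibrating

We give two protocols, QC-s for sealed accounts and QC-o for open accounts. Making no referrals and sending no messages is private and has regret at most $2T$. We may therefore assume $A\le T$, so that $\delta\ge\varepsilon\ge T^{-1/2}$. For QC-o we may also assume $B\le T$.

### A. Definition of QC-s and QC-o

Let $\mathcal I_1,\mathcal I_2,\mathcal I_3$ be partitions into dyadic cubes with sides $h_1,h_2,h_3\le 1$. Put $m_i=h_i^{-d}$ and $\Delta_i=L(\sqrt d\,h_i)^\alpha$. Take the largest sides satisfying

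$$
h_1^{\alpha(1+s)}\le\varepsilon/\delta,\qquad h_2^\alpha\le\varepsilon,\qquad h_3\le h_2,\qquad \Delta_3\le\frac{\kappa\delta}{8\sqrt T}.
$$

Each partition refines the previous one, and only QC-o uses $\mathcal I_3$. We identify a value attached to a cube with a function constant on that cube.

Epoch $\ell=1,2,\dots$ has $n_\ell=2^\ell$ slots. Set

$$
\begin{aligned}
\varepsilon_\ell&=\Delta_2+\sqrt{Km_2/n_\ell}\,\log T, &\qquad \sigma_\ell&=\varepsilon_\ell\sqrt{m_1}\,(\log T)^2/\delta,\\
r_\ell&=\Delta_1+3\varepsilon_\ell+\sigma_\ell\log T, & e_\ell&=\sqrt{m_3/n_\ell}\,\log T,
\end{aligned}
$$

and $\nu_\ell=\lfloor\kappa n_\ell/(4m_3)\rfloor$. Initially all items are active in every cube of $\mathcal I_2$. Nobody is referred in epoch 1.

1. **Exploration.** In the first half of epoch $\ell$, the seller's own users in each cube of $\mathcal I_2$ are shown its active items in rotation. Let $\hat q_\ell$ be the largest resulting sample mean, with unsampled items assigned 0. An item attaining it is the *leader*. Items with mean below $\hat q_\ell-2\varepsilon_\ell$ become inactive.

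2. **Calibration.** In the second half, own users are shown the leader. If $e_\ell\le1$, QC-o attaches an independent $\mathrm{Exp}(1)$ variable to each of these users. In each cube of $\mathcal I_3$, let $\Gamma_\ell$ be the sum of these variables up to and including the $\nu_\ell$-th sale.

3. **Quote.** For each cube of $\mathcal I_1$, the seller sends the host a number $G_\ell$. It equals $\hat q_\ell$ at the center of the cube plus independent $N(0,\sigma_\ell^2)$ noise.

4. **Service.** During epoch $\ell+1$, the host refers a user exactly when $G_\ell(x)>v(x)$. QC-s shows the leader of epoch $\ell$. QC-o shows it with probability
$$
\pi=\min\{1,\tau_\ell\Gamma_\ell/\nu_\ell\},\qquad \tau_\ell=(G_\ell-r_\ell-e_\ell)_+,
$$
and otherwise shows a blank. If $e_\ell>1$, or the cube had fewer than $\nu_\ell$ calibration sales, it uses $\pi=0$.

### B. Analysis of the privacy and the regret

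Fix a cube of $\mathcal I_3$, and let $\bar q$ be the leader's average purchase probability on it. The calibration purchases there are independent $\mathrm{Ber}(\bar q)$ variables. Extend them to an infinite sequence, so that $\Gamma_\ell$ is always defined, and put $\rho_\ell=\bar q\,\Gamma_\ell/\nu_\ell$.

**Lemma 1** (Huber [14]). *Given the exploration data, the variables $\rho_\ell$ are independent across cubes and epochs. Each $\nu_\ell\rho_\ell$ has the Gamma law with shape $\nu_\ell$ and rate 1, whatever the inventory.*

*Proof.* The exponential variables are the gaps of a Poisson process of rate 1. The sales thin it to a process of rate $\bar q$, whose $\nu_\ell$-th point is $\Gamma_\ell$. Different cubes and epochs use independent sequences. ∎

**Lemma 2.** *Except with negligible probability, the following hold for every completed epoch and every $x$.*

*(a) $|\hat q_\ell(x)-q^*(x)|\le\varepsilon_\ell$. The leader is within $2\varepsilon_\ell$ of $q^*(x)$, and every item that stays active is within $4\varepsilon_\ell$.*

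*(b) $|G_\ell(x)-q^*(x)|\le r_\ell-2\varepsilon_\ell$.*

*(c) In QC-o, if $e_\ell\le1$, every cube has at least $\nu_\ell$ calibration sales, $|\rho_\ell-1|\le e_\ell$, and $\pi\bar q=\tau_\ell\rho_\ell$.*

*Proof.* There are polynomially many cubes, items and epochs, so union bounds preserve negligibility.

Part (a) is trivial when $\varepsilon_\ell\ge1$, and then no item is removed. Otherwise, Chernoff's bound gives each active item at least $n_\ell/(8Km_2)$ samples. By Hoeffding's inequality, its mean is within $\varepsilon_\ell$ of $q_f(x)$ throughout the cube. Hence an item that is optimal somewhere in the cube is never removed, and (a) follows.

Part (b) follows from (a) and the Gaussian tail.

For (c), the number of sales is binomial with mean at least $2\nu_\ell$, and $\nu_\ell e_\ell^2\ge c\log^2T$. Chernoff bounds give the first two claims. By (a) and (b), $\tau_\ell\le(\bar q-e_\ell)_+$. Thus $\tau_\ell\rho_\ell\le(\bar q-e_\ell)_+(1+e_\ell)\le\bar q$, and the cap in the definition of $\pi$ has no effect. ∎

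**Lemma 3.** *QC-s and QC-o are $\delta$-private for their respective views.*

*Proof.* Condition on exploration data satisfying Lemma 2(a). We change the experiment twice. The first change concerns only QC-o.

First, let each referred user buy with probability $\min\{1,\tau_\ell\rho_\ell\}$, or 0 when $e_\ell>1$. Given quotes and calibration data satisfying Lemma 2, this replaces $\pi q_f(x)$ by $\pi\bar q$, where $f$ is the leader. The Kullback–Leibler divergence for one user is zero if $\pi=0$, and otherwise at most

$$
\frac{\pi^2\Delta_3^2}{\pi\bar q(1-\pi\bar q)}\le\frac{\Delta_3^2}{\kappa^2}.
$$

By the chain rule and Pinsker's inequality, the view moves by at most $\delta/8$ plus a negligible amount.

Second, center the quotes at $q^*$ in place of $\hat q_\ell$. This Gaussian shift moves the view by at most $(\sum_\ell m_1\varepsilon_\ell^2/\sigma_\ell^2)^{1/2}\le\delta/8$.

By Lemma 1, the resulting law depends on the inventory only through $q^*$. The real view is within $\delta/2$ of this law, and the triangle inequality completes the proof. ∎

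**Theorem 1.** *QC-s and QC-o are $\delta$-private, with regret $\tilde O(A)$ and $\tilde O(A+B)$ respectively.*

*Proof.* Work on the event of Lemma 2, and consider a slot of epoch $\ell+1$. The seller's own user costs $O(\varepsilon_\ell)$, and the referral decision costs at most $r_\ell$. Serving a referred user costs at most $2\varepsilon_\ell$ under QC-s. Under QC-o it costs at most

$$
q^*(x)-\tau_\ell\rho_\ell+\Delta_3\le2r_\ell+2e_\ell+\Delta_3,
$$

and the last bound is trivial if $e_\ell>1$.

We have $\sum_\ell n_{\ell+1}=O(T)$ and $\sum_\ell n_{\ell+1}/\sqrt{n_\ell}=O(\sqrt T)$. Since $Km_2/T=O(\varepsilon^2)$,

$$
\sum_\ell n_{\ell+1}r_\ell=\tilde O\big(T\Delta_1+T\varepsilon\sqrt{m_1}/\delta\big)=\tilde O(A).
$$

Since $m_3=O((T/\delta^2)^s)$, the additional terms for QC-o sum to $\tilde O(\sqrt{m_3T})=\tilde O(B)$. ∎

**Remark 1.** With sealed accounts, the seller can pay its quote, clipped to $[0,1]$, for each referral. This reveals nothing further. By Lemma 2, the expected total differs from the expected sales commissions by $\tilde O(A)$.

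## V. Lower Bounds for All Private Protocols

Fix a sufficiently small constant $c_1>0$. Assume $\delta\le\delta_0:=c_1^2$, and put $\lambda=\delta/c_1\le c_1$.

Both proofs turn privacy into a bound on conditional expectations. If $P'$ has density $\Lambda$ with respect to $P$, then $E|E[\Lambda-1\mid V]|=2\,\mathrm{TV}(P'_V,P_V)$. Hence every integrable $X$ satisfies

$$
E\big|E[X\mid V]\big|\le2\,\mathrm{TV}(P'_V,P_V)+E|\Lambda-1-X|. \tag{3}
$$

**Lemma 4.** *If $E|E[\sum_{i\le m}\omega_iZ_i\mid V]|\le b$ for every $\omega\in\{\pm1\}^m$, then $\sum_iE|E[Z_i\mid V]|\le b\sqrt{3m}$.*

*Proof.* Put $\zeta_i=E[Z_i\mid V]$. For uniform $\omega$, Khintchine's inequality gives $E_\omega|\sum_i\omega_i\zeta_i|\ge\|\zeta\|_2/\sqrt3\ge\|\zeta\|_1/\sqrt{3m}$. Now take expectations. ∎

For a partition into $m=N^d$ equal cubes with centers $z_i$, define the *tents*

$$
\Phi_i(x)=\prod_{j\le d}(1-2N|x_j-z_{i,j}|)_+.
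$$

They satisfy $\int\Phi_i=2^{-d}/m$ and $\int\Phi_i^2=3^{-d}/m$. The function $\sum_ia_i\Phi_i$ has Hölder constant at most $CN^\alpha\max_i|a_i|$.

### A. The cost of visible sales

**Theorem 2.** *With open accounts and $v\equiv0$, every $\delta$-private protocol has $R_{\rm h}\ge c\min\{T,B\}$ on some inventory of two items. In particular, $R_{\rm h}\ge cT$ when $d\ge2\alpha$.*

*Proof.* Put $\eta=\lambda/\sqrt T$. Take the largest $N$ with $N^d\le T$ and $CN^\alpha\eta\le L$. Then $m=N^d\ge c\min\{T,(T/\delta^2)^s\}$, and $n:=T/m\ge1$.

Let $P$ be the experiment in which both items equal $1/2$ everywhere. Give each of the $2T$ users $u$ an independent fair sign $S_u$. A user who is shown an item buys it exactly when $S_u=1$. Define

$$
Z_i=\sum_u\Phi_i(x_u)\,1\{u\text{ is shown an item}\}\,S_u .
$$

*Step 1: privacy limits what the host knows about $Z_i$.* Choose an item $f$ and a set $J$ of cubes, and lower $q_f$ by $\eta\sum_{i\in J}\Phi_i$. This leaves $q^*$ unchanged. The new experiment has density $\Lambda=\prod_u(1+X_u)$, where

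$$
X_u=-2\eta\sum_{i\in J}\Phi_i(x_u)\,1\{u\text{ is shown }f\}\,S_u .
$$

The $X_u$ are martingale differences bounded by $2\eta$. The partial products therefore satisfy $E(\Lambda_u-1)^2\le e^{8\lambda^2}-1\le16\lambda^2$. Since

$$
\Lambda-1-\sum_uX_u=\sum_u(\Lambda_{u-1}-1)X_u,
$$

this remainder has second moment at most $128\lambda^4$. By (3), $E|E[\sum_uX_u\mid V]|\le2\delta+12\lambda^2$.

For any signs $\omega$, the variable $2\eta\sum_i\omega_iZ_i$ is a signed sum of four such sums. They correspond to the two items, and to $J=\{i:\omega_i=1\}$ and its complement. Thus $E|E[\sum_i\omega_iZ_i\mid V]|\le28c_1\sqrt T$, and Lemma 4 gives

$$
\sum_iE\big|E[Z_i\mid V]\big|\le49c_1\sqrt{mT}. \tag{4}
$$

*Step 2: low regret reveals $Z_i$.* Summing over the host's users only, let

$$
W_i=\sum_t\Phi_i(x_t)S_t,\qquad U_i=\sum_t\Phi_i(x_t)(2Y_t-1).
$$

The host can compute $U_i$. Let $b_i$ count the host's users in cube $i$ who are shown no item of the seller. Then $|U_i-W_i|\le2b_i$ and $\sum_iEb_i=2R_{\rm h}$.

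Let $\psi(y)$ be $y/\sqrt n$ clipped to $[-1,1]$. We have $EW_i^2=3^{-d}n$ and $EW_i^4\le4n^2$. The Paley–Zygmund inequality gives $E[W_i\psi(W_i)]\ge c_2\sqrt n$, where $c_2>0$ depends only on $d$.

The part of $Z_i$ due to the seller's own users has mean zero given all the host's contexts and signs. The remaining part differs from $W_i$ by a martingale with second moment at most $Eb_i$. Hence

$$
E[Z_i\psi(W_i)]\ge c_2\sqrt n-\sqrt{Eb_i}.
$$

Also, $EZ_i^2\le2n$ and $(\psi(U_i)-\psi(W_i))^2\le4b_i/\sqrt n$. By Cauchy–Schwarz and $n\ge1$,

$$
E\big|E[Z_i\mid V]\big|\ge E[Z_i\psi(U_i)]\ge\sqrt n\Big(c_2-4\sqrt{Eb_i/\sqrt n}\Big).
$$

Sum over $i$, apply Jensen's inequality, and compare with (4). We obtain

$$
c_2-4\big(2R_{\rm h}/\sqrt{mT}\big)^{1/2}\le49c_1 .
$$

For $c_1\le c_2/100$, this gives $R_{\rm h}\ge c\sqrt{mT}\ge c\min\{T,B\}$. ∎

### B. The cost of estimating a maximum

We first construct inventories that the seller cannot tell apart, although their best items differ. Privacy then forces the host's view to be insensitive to small changes of $q^*$ itself.

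Put $k=\lceil\log T\rceil$, $\theta=\varepsilon/k^5$ and $w=k^2\theta$. For $i\in\{0,1\}$, let $\mathcal X_i$ be the law of $\sin^2(\pi(2J+i)/(2k))$, where $J$ is uniform on $\{0,\dots,k-1\}$. The law $\mathcal X_0$ has mass $1/k$ at 0. All other mass of both laws lies in $[k^{-2},1]$.

**Lemma 5.** *Draw $X\sim\mathcal X_i$ and then $n$ independent $\mathrm{Ber}(a+bX)$ bits, where $a,a+b\in[0,1]$. If $2n|b|\le1$ or $nb^2\le a(1-a)$, the laws of the bits for $i=0$ and $i=1$ are at negligible TV distance.*

*Proof.* The power $X^j$ is a trigonometric polynomial of degree $j$ in the angle $\pi(2J+i)/k$. For $j<k$, its average over $k$ equally spaced angles does not depend on $i$.

Expand $\mathrm{Ber}(a+bX)^{\otimes n}=\sum_jX^j\mu_j$ into signed measures. The triangle inequality gives $\|\mu_j\|_1\le\binom nj(2|b|)^j$. For $0<a<1$, orthogonality under $\mathrm{Ber}(a)^{\otimes n}$ gives

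$$
\|\mu_j\|_1^2\le\binom nj\Big(\frac{b^2}{a(1-a)}\Big)^j.
$$

Either hypothesis yields $\|\mu_j\|_1\le(j!)^{-1/2}$. The distance is at most $\sum_{j\ge k}(j!)^{-1/2}$, which is negligible. ∎

**Lemma 6.** *Let $n_0=\lfloor1/(20w^2)\rfloor$. There are laws $\Pi_0,\Pi_1$ of a vector $u\in[-w,w]^K$ with the following properties.*

*(a) Under both, $\max_fu_f\in\{0,\theta\}$. The probabilities $p_i=\Pi_i(\max_fu_f=\theta)$ satisfy $p_1-p_0\ge1/(2k)$.*

*(b) Suppose a procedure adaptively makes at most $n_0K/(4k^4)$ flips of coins with biases $1/2+2u_f$. Its output laws under $\Pi_0$ and $\Pi_1$ are at negligible TV distance.*

*Proof.* Set $u_1=0$. We use two types of coordinate, both of the form $u_f=\theta-wX$. The *high* type has $X\sim\mathcal X_0$, and the *low* type has $X\sim\mathcal X_1$. A low coordinate is at most 0. A high coordinate equals $\theta$ with probability $1/k$, and is otherwise at most 0. By Lemma 5, the first $n_0$ flips of the two types are at negligible distance.

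If $K\le k^4$, make coordinate 2 low under $\Pi_0$ and high under $\Pi_1$, and set the others to 0. Both claims follow.

If $K>k^4$, define $\Pi_i$ by drawing $X'\sim\mathcal X_i$. Each coordinate $f\ge2$ is then independently high with probability $k^4X'/(K-1)$, and low otherwise. We get $p_0\le1-1/k$ and $p_1\ge1-e^{-k}$, which proves (a).

For (b), draw the first $n_0$ flips of every coin $f\ge2$ from the law of the low type. Draw its later flips from their conditional law given these flips and its true type. This changes the experiment negligibly. A type now needs to be consulted only when its coin is flipped more than $n_0$ times, which happens for at most $K/(4k^4)$ coins.

Given $X'$, the consulted types are independent $\mathrm{Ber}(k^4X'/(K-1))$ bits. The output is a randomized function of these bits, so the first case of Lemma 5 applies. ∎

Lemma 6 hides a change in the probability of a jump. The next lemma converts such a change into an exact translation.

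Let $y$ be the sum of a centered Laplace variable of scale $\theta$ and an independent uniform variable on $[0,\theta]$. Put $\bar p=(p_0+p_1)/2$ and $\Xi=y+\theta\beta$, where $\beta\sim\mathrm{Ber}(\bar p)$ is independent.

**Lemma 7.** *For $|t|\le\theta/(100k)$, there is a function $p^t:\mathbb R\to[p_0,p_1]$ such that, if $\beta'\sim\mathrm{Ber}(p^t(y))$ given $y$, then $y+\theta\beta'$ has the law of $\Xi+t$.*

*Proof.* Let $\gamma$ be the density of $y$. Let $\Omega$ be the distribution function of the Laplace variable plus $\theta\beta$. The density of $\Xi$ is $[\Omega(x)-\Omega(x-\theta)]/\theta$. Define

$$
p^t(x)=\bar p+\frac{\Omega(x)-\Omega(x-t)}{\theta\gamma(x)}.
$$

The Laplace density changes by a factor of at most $e$ over a distance $\theta$. Hence $|p^t-\bar p|\le e^3|t|/\theta\le1/(4k)$. Replacing $\bar p$ by $p^t$ adds

$$
[\Omega(x-\theta)-\Omega(x-\theta-t)-\Omega(x)+\Omega(x-t)]/\theta
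$$

to the density. The result is $[\Omega(x-t)-\Omega(x-t-\theta)]/\theta$, as required. ∎

**Theorem 3.** *Every $\delta$-private protocol has $R_{\rm h}\ge c\min\{T,A\}/\log^7T$ on some inventory. This holds for $v\equiv1/2$ with either kind of account, and for $v\equiv0$ with open accounts.*

*Proof.* Decreasing $\delta$ only restricts the protocol, so assume $\delta\ge\varepsilon$.

*Step 1: two scales.* Let $N$ and $N_0$ be the smallest powers of two with

$$
N^\alpha\ge1/\varepsilon,\qquad N_0^{\alpha(1+s)}\ge k^5\delta/\varepsilon .
$$

Put $M=N_0^d$ and $r=N_0^{-\alpha}/k^2$. Then $rT\ge cA/k^7$, so it suffices to show $R_{\rm h}\ge crT$. Since $K\le\sqrt T$, the ratio $r/\varepsilon$ grows at least as a power of $T$. It follows that $2N_0$ divides $N$, and that $\theta$ and $\sqrt{M/T}$ are $o(r)$.

For each node $a\in\{0,1/N,\dots,1\}^d$, let $\phi_a(x)=\prod_j(1-N|x_j-a_j|)_+$. These functions sum to 1. The parities of $Na$ divide the nodes into $2^d$ *classes*. Within a class, the sets $\{\phi_a>0\}$ are disjoint.

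Let $\Phi_1,\dots,\Phi_M$ be the tents on cubes of side $1/N_0$. They are multilinear on each cube of side $1/N$, so $\Phi_i=\sum_a\Phi_i(a)\phi_a$.

For a vector $z$ indexed by nodes, put $F_z=1/2+\sum_az_a\phi_a$. Let $\mathcal V(z)$ be the law of the view when the inventory consists of $K$ copies of $F_z$. If $F_z$ is not a valid item, use the constant $1/2$ in its place. Call $z$ *regular* if $F_z$ has values in $[1/4,3/4]$ and Hölder constant at most $L/2$.

*Step 2: jump probabilities are hidden.* Fix a regular $z$ and a class. For nodes in the class, draw independent $\beta_a\sim\mathrm{Ber}(p(a))$ with $p(a)\in[p_0,p_1]$. Set $\beta_a=0$ elsewhere. We claim that changing the function $p$ moves the mixture $E\,\mathcal V(z+\theta\beta)$ by at most $2\delta$ plus a negligible amount.

At each node of the class, independently draw $u_a$ from the mixture of $\Pi_0$ and $\Pi_1$ whose maximum equals $\theta$ with probability $p(a)$. Form the inventory

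$$
q_f=F_z+\sum_{a\text{ in the class}}u_{a,f}\,\phi_a,\qquad f\le K.
$$

It is valid because $wN^\alpha=O(k^{-3})$. By disjointness, its best curve has the law of $F_{z+\theta\beta}$. By privacy, its averaged view is within $\delta$ of $E\,\mathcal V(z+\theta\beta)$.

Now change $p$ one node at a time. Where $\phi_a(x)>0$, a purchase of $f$ can be generated from one flip $I\sim\mathrm{Ber}(1/2+2u_{a,f})$: declare a sale with probability $F_z(x)+\phi_a(x)(I-1/2)/2$. Except with negligible probability, at most $4T(2/N)^d=O(K/\varepsilon^2)$ users fall in this region. Lemma 6 permits at least $ck^2K/\varepsilon^2$ flips, so each change has a negligible effect on the averaged view. There are $O(T)$ nodes. Applying privacy once more at the end proves the claim.

*Step 3: translations are hidden.* Draw $g\sim N(0,I_M)$ and independent copies $\Xi_a$ of $\Xi$. Let $P$ be the experiment that runs the protocol on the inventory assigned to

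$$
z_a=r\sum_ig_i\Phi_i(a)+\Xi_a .
$$

For a sign vector $\omega$, let $P^\omega$ be the same experiment with $g$ shifted by $\lambda\omega/\sqrt M$. This translates each $z_a$ by a fixed amount $t_a$, where

$$
|t_a|\le\frac{\lambda r}{\sqrt M}\le\frac{\theta}{c_1k^2}\le\frac{\theta}{100k}.
$$

Apply these translations one class at a time. By Lemma 7, translating a class is equivalent to replacing its jump probabilities $\bar p$ by $p^{t_a}(y_a)$. Condition on ever variable that determines $z$, except the jumps in that class.

Except with negligible probability, $|g_i|\le k$ and $|y_a|\le2w$ for all $i,a$. The vector with those jumps omitted is then regular, since the resulting perturbation of $1/2$ has supremum norm and Hölder constant $O(1/k)$. Step 2 applies to each class and gives

$$
\mathrm{TV}(P^\omega_V,P_V)\le3\cdot2^d\delta .
$$

The density of $P^\omega$ is $\Lambda=\exp(\lambda X-\lambda^2/2)$, where $X=\langle\omega,g\rangle/\sqrt M$. It satisfies

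$$
E(\Lambda-1-\lambda X)^2=e^{\lambda^2}-1-\lambda^2\le\lambda^4.
$$

By (3), $E|E[X\mid V]|\le7\cdot2^dc_1$. Write $\zeta_i=E[g_i\mid V]$. For small $c_1$, Lemma 4 gives

$$
\frac1M\sum_iE|\zeta_i|\le13\cdot2^dc_1\le\frac{2^{-d}}4. \tag{5}
$$

*Step 4: the regret for $v\equiv1/2$.* Here $R_{\rm h}$ denotes the regret averaged over the random inventory. Invalid draws contribute negligibly to the estimates below, by Cauchy–Schwarz.

Put $H=r\sum_ig_i\Phi_i$. The difference $F_z(x)-1/2-H(x)$ has mean absolute value at most $3\theta$. The decision $D_t$ costs at least

$$
\tfrac12\big(|F_z(x_t)-\tfrac12|-D_t(F_z(x_t)-\tfrac12)\big).
$$

Consequently,

$$
2R_{\rm h}\ge E\sum_t|H(x_t)|-E\sum_tD_tH(x_t)-o(rT).
$$

The first term equals $\sqrt{2/\pi}\,2^{-d}rT$. Let $T_i$ count the host's users in coarse cube $i$. Contexts and decisions belong to the view, so

$$
E\sum_tD_tH(x_t)\le r\sum_iE\big[|\zeta_i|T_i\big]\le\frac{rT}{M}\sum_iE|\zeta_i|+r\sqrt{MT}.
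$$

Here we used $E\zeta_i^2\le1$ and $\mathrm{Var}\,T_i\le T/M$. Together with (5), this proves $R_{\rm h}\ge crT$.

*Step 5: the regret for $v\equiv0$ with open accounts.* The host can compute

$$
U_i=\frac MT\sum_t\Phi_i(x_t)(Y_t-\tfrac12).
$$

All items are identical. Compare $Y_t$ with the purchase that would have occurred had an item been shown. The expected number of disagreements is $R_{\rm h}$. With these hypothetical purchases, and given $z$, the statistic has mean $M\int\Phi_i(F_z-1/2)$ and variance at most $M/T$. Therefore

$$
\frac1M\sum_iE|U_i-3^{-d}rg_i|\le\frac{R_{\rm h}}T+o(r).
$$

On the other hand,

$$
E|\zeta_i|\ge E[g_i\,\mathrm{sign}(U_i)]\ge\sqrt{2/\pi}-\frac{2\cdot3^d}{r}E|U_i-3^{-d}rg_i|.
$$

Averaging over $i$ and using (5) again gives $R_{\rm h}\ge crT$. ∎

### C. Comparison of open and sealed accounts

**Corollary 1.** *The rates (2) hold for all $2\le K\le\sqrt T$ and $0<\delta\le\delta_0$.*

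*Proof.* Combine Theorems 1, 2 and 3. ∎

For fixed $K$ and $\delta$, the term $A$ dominates $B$ exactly when $s^2+s\le1$. Open accounts thus have three regimes.

- If $d=1$ and $\alpha\ge(1+\sqrt5)/4$, visible sales do not change the exponent.
- If $d=1$ and $1/2<\alpha<(1+\sqrt5)/4$, the exponent is $1/2+1/(4\alpha)$.
- If $d\ge2$ or $\alpha\le1/2$, the regret is linear.

Moreover, $s\ge1/2$ implies $2(1+s)^2>3+2s$. No protocol with the regret exponent of [1] is therefore $\delta_0$-private for large $T$, even with sealed accounts.

## VI. Learning from Referrals Alone

QC-o learns from users whom the host never sees. Suppose now that the seller has no such users and that $v\equiv0$. This is a contextual bandit whose entire sequence of contexts and rewards is public. The seller can still learn privately, by multiplying its sale rate by a secret random mask and then correcting the rate with public data.

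**Theorem 4.** *Fix $K\ge2$ and $\delta\le\delta_0$. In this setting, the minimax regret with open accounts is $\tilde\Theta(\min\{T,A+B\})$, with constants that may also depend on $K$ and $\delta$.*

*Proof.* Theorems 2 and 3 cover protocols that ignore the seller's own users, which gives the lower bound. For the upper bound, only $d=1$ and $\alpha>1/2$ need attention, so $1/2\le s<1$. All users are referred.

Use the parameters of Section IV with two changes. Let $n_1=\lceil T^{(1+s)/2}\rceil$ and $n_\ell=2^{\ell-1}n_1$. Let $h_3=2^{-J}$, with $h_3^\alpha$ of order $1/(\sqrt T\log T)$. Uniformly in $\ell$,

$$
e_\ell=\tilde O\big(T^{-(1-s)/4}\big)=o(1),\qquad 
r_\ell=\tilde O\big(T^{(1-s)/4-1/(2(1+s)^2)}\big)=o(1).
$$

*The mask.* Define

$$
\xi=\sum_{j=0}^Ja_j\sum_{|I|=2^{-j}}\chi_I1_I,\qquad a_j=a\,2^{-j(\alpha-1/2)/2}.
$$

The inner sum is over dyadic intervals. The $\chi_I$ are independent, with density $2\sin^2(\pi y)$ on $[0,1]$. Thus $0\le\xi\le Ca$.

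Suppose that $|u|\le b$ and that $u$ oscillates by at most $b|I|^\alpha$ on every dyadic interval $I$. Let $u_j$ be its average on intervals of length $2^{-j}$. Then $|u_j-u_{j-1}|\le2b2^{-j\alpha}$, so subtracting $u_J$ from $\xi$ amounts to shifting each coefficient $\chi_I$ by at most $2b2^{-j\alpha}/a_j$.

A shift by $t$ moves the square root of the density of $\chi_I$ by at most $\pi|t|$ in $L^2$. Subadditivity of squared Hellinger distance gives

$$
\mathrm{TV}(\xi-u_J,\ \xi)^2\le\Big(\frac{2\pi b}a\Big)^2\sum_{j\ge0}2^{-j(\alpha-1/2)}\le\Big(\frac\delta8\Big)^2, \tag{6}
$$

once $a$ is a sufficiently large multiple of $b/\delta$.

*Stage 1.* For $n_1$ slots, show a uniformly random item with probability $e^{-\xi(x)}$. Form sample means on dyadic intervals of length $h_0$, chosen of order $(\log^2T/n_1)^{1/(2\alpha+1)}$. Except with negligible probability, each mean is accurate throughout its interval to

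$$
\varepsilon_0=(L+1)h_0^\alpha=\tilde O(T^{-1/4}).
$$

In each interval, retain the items within $2\varepsilon_0$ of the largest mean. Every item that is optimal somewhere in the interval is retained, and every retained item is within $4\varepsilon_0$ of $q^*$. For large $T$ we have $h_0\ge h_2$.

*Stage 2.* Draw a fresh mask. In epoch $\ell$, show a uniformly random retained item with probability $\min\{1,W_\ell e^{-\xi}\}$, where $W_1=1$. After the epoch, compute $\hat q_\ell$ from the retained items' sample means, and compute $G_\ell$ as before. Let $\hat y_\ell$ be the fraction of users who bought in each interval of $\mathcal I_3$. Update

$$
W_{\ell+1}=W_\ell\,\frac{\tau_\ell}{\hat y_\ell},\qquad \tau_\ell=(G_\ell-r_\ell-e_\ell-4\varepsilon_0)_+,
$$

using 0 if there was no sale.

*Regret.* Let $\mu(x)$ be the average purchase probability of the items in use. On an interval of $\mathcal I_3$, let $\bar\mu$ be its mean and $y_\ell$ the true sale rate.

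Suppose inductively that $c\le W_\ell e^{-\xi}\le1$. As in Lemma 2, except with negligible probability,

$$
|\hat q_\ell-q^*|\le\varepsilon_\ell,\qquad |G_\ell-q^*|\le r_\ell,\qquad |y_\ell/\hat y_\ell-1|\le e_\ell .
$$

Then $\tau_\ell\le\bar\mu-e_\ell$. The quantity $W_{\ell+1}e^{-\xi}\bar\mu=\tau_\ell y_\ell/\hat y_\ell$ therefore lies between $q^*-O(r_\ell+e_\ell+\varepsilon_0)$ and $\bar\mu$. Thus $1/2\le W_{\ell+1}e^{-\xi}\le1$, which continues the induction. Summing as in Theorem 1 gives regret

$$
\tilde O(n_1+A+B+T^{3/4})=\tilde O(A+B).
$$

*Privacy.* In each stage, put $u=\log(\mu/q^*)$. In Stage 1, $u$ is bounded and Hölder. In Stage 2, it is $O(h_0^\alpha)$ and is Hölder within each interval of length $h_0$. In both stages, (6) applies with $b$ depending only on $L$ and $\kappa$.

Define a simulator that knows only $q^*$. It draws a mask $\xi'$ for each stage and centers the quotes at $q^*$. It updates $W_\ell$ by the rule above, with $W=1$ in Stage 1, and generates sales with probability $\min\{1,W_\ell q^*e^{-\xi'}\}$.

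Couple the real and simulated processes in time order, stopping if one of the concentration events fails. By (6), we can arrange $\xi'=\xi-u_J$ in both stages, except with probability $\delta/4$. While the public records agree, both processes use the same $W_\ell$.

The real sale probability $W_\ell q^*e^{u-\xi}$ then lies in $[c,1-\kappa]$ and differs from the simulated one by $O(h_3^\alpha)$. By Pinsker's inequality, the contexts and sales in a block of length $n_\ell$ can be coupled with failure probability $O(\sqrt{n_\ell}\,h_3^\alpha)$. Each vector of quotes can be coupled with failure probability $O(1/\log^2T)$. These errors sum to $o(1)$.

Every inventory thus gives a view within $\delta/2$ of the simulator's for large $T$, which proves $\delta$-privacy. ∎

## VII. Conclusion

We have determined, up to logarithmic factors, the regret needed to hide an inventory from a referral partner. Privacy always raises the exponent, and per-sale commissions make private learning impossible for Hölder contexts of dimension two or more. Paying a noisy quote for each referral restores sublinear regret at the best possible rate.

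Our definition is statistical, and protects against a host that may know both candidate inventories exactly. We have not determined the rates against computationally bounded hosts, or for smoothness above one.
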